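# Parameterised Complexity of Abduction over All Finite Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abduction asks for hypotheses that are consistent with a knowledge base and, together with it, entail given observations. We classify its parameterised complexity for every fixed finite constraint language over every finite domain. Hypotheses assign values to variables, and observations are arbitrary conditions on single variables. With the size of the explanation as parameter, the problem is fixed-parameter tractable for arithmetical languages. It is W[1]-complete for the other Maltsev languages, where membership uses a randomised reduction. It is W[2]-complete for the other languages with few subpowers, and W[SAT]-hard for all remaining languages. Hence no language occupies a level of the W-hierarchy above the second, unless that level coincides with W[2] or W[SAT]. We also give classifications for parameters involving the numbers of observations and hypotheses. The upper bounds rest on two ways of recovering small projections of a solution set from few solutions.

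## 1 Introduction

Parameterised complexity distinguishes between problems that all look alike from the viewpoint of NP-hardness. The search for a solution of size $k$ may take time $f(k)\cdot n^{O(1)}$, in which case the problem is in FPT. Otherwise, its difficulty is measured in the chain
$$\mathrm{W}[1]\subseteq \mathrm{W}[2]\subseteq \mathrm{W}[3]\subseteq\dots\subseteq \mathrm{W[SAT]}\subseteq \mathrm{W[P]},$$
whose classes reflect how complicated it is to verify a candidate.

Abductive reasoning is a search problem of this kind. Given a knowledge base $KB$, hypotheses $H$ and manifestations $M$, one wants a small set $E\subseteq H$ such that $KB\wedge E$ is satisfiable and entails $M$. Eiter and Gottlob [15] showed that the propositional problem is $\Sigma_2^P$-complete. Creignou and Zanuttini [13] and Nordh and Zanuttini [26] classified its Boolean fragments. Fellows et al. [17] began the parameterised analysis, and Mahmood, Meier and Schmidt [23] extended it to almost all Boolean co-clones, for positive hypotheses and manifestations. For the parameter $|E|$, they found cases that are in FPT, W[1]-complete, W[2]-complete and W[P]-complete. Recent work on variants of the problem [29] also takes place in the Boolean setting.

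This list of classes raises a question that a case analysis of Post's lattice cannot answer. Which property of a language determines its level, and are W[3], W[4], … missing only because the domain has two elements? Already on three elements there are uncountably many co-clones, so a structural argument is needed.

Universal algebra provides the vocabulary. Polymorphisms determine the complexity of constraint satisfaction on all finite domains, by the theorem of Bulatov [8] and Zhuk [32]. Bulatov and Marx [10] used algebraic methods for a different parameterised problem, in which a satisfying assignment must have few non-zero values. Closest to our work is the classification of Chen, Valeriote and Yoshida [12] for testing assignments. There, arithmetical languages are the easy ones, and languages without few subpowers simulate Boolean formulas. Our lower bounds follow this line, which goes back to [7, 11, 24, 27].

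We answer the question for abduction in which hypotheses have the form $x=a$ and manifestations the form $y\in U$. On the Boolean domain, this is abduction with literals. The classes FPT, W[1] and W[2] correspond to three classical algebraic conditions: being arithmetical, having a Maltsev polymorphism, and having few subpowers. Beyond the third condition, the problem is W[SAT]-hard. The bound on $|E|$ may be an upper bound ($\mathrm{ABD}_\le$) or exact ($\mathrm{ABD}_=$).

The main work lies in the upper bounds. A language with few subpowers can have minimal explanations of unbounded size for a single manifestation, and the obvious verifier runs a full constraint solver. We show that, after polynomial preprocessing, a verifier needs only a constant number of universal quantifiers. This gives membership in W[2]. We also show that $f(k)\log n$ random models per variable, together with witnesses for small partial assignments, generate all $k$-ary projections of the set of models. This gives the randomised membership in W[1].

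Table 1 summarises the results. Statements marked $\star$ are proved in the appendix.

| Language | $\lvert E\rvert$ | $\lvert E\rvert+\lvert M\rvert$ | $\lvert M\rvert$ ($\mathrm{ABD}_\le$ only) | $\lvert H\rvert$ |
|---|---|---|---|---|
| arithmetical | FPT | FPT | FPT | FPT |
| Maltsev, not arithmetical | W[1]-c$^{\,r}$ | W[1]-c$^{\,r}$ | para-NP-h | FPT |
| near-unanimity, not Maltsev | W[2]-c | W[1]-c | W[1]-c | FPT |
| few subpowers, none of the above | W[2]-c | W[1]-c$^{\,r}$ | para-NP-h | FPT |
| Taylor, without few subpowers | W[SAT]-h, in W[P] | W[SAT]-h, in W[P] | para-NP-h | FPT |
| not Taylor | para-NP-h | para-NP-h | para-NP-h | para-NP-h |

**Table 1.** Here "c" means complete and "h" means hard. The mark $r$ means that membership uses a randomised reduction. All hardness results are deterministic.

## 2 Preliminaries

**Parameterised complexity theory.** We follow Flum and Grohe [18]. A *randomised* fpt-reduction obeys the usual bounds on time and parameter, and outputs an equivalent instance with probability at least $3/4$. Multicoloured Clique is W[1]-complete and Hitting Set is W[2]-complete.

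The problem LabelPath [16] is given by an undirected multigraph with labelled edges, two distinct terminals and a parameter $k$. It asks for a path between the terminals that uses at most $k$ different labels. A monotone formula becomes such a graph by composing in series for $\wedge$ and in parallel for $\vee$. Weighted satisfiability of monotone formulas is W[SAT]-complete [2], so LabelPath is W[SAT]-hard. The same construction shows that it is NP-hard.

**Proposition 1** ([18, Chapters 6 and 7]). *Consider model checking on finite relational structures, parameterised by the length of the sentence, and let $\psi$ range over quantifier-free formulas. The problem is in W[1] for sentences $\exists\bar x\,\psi$. For each fixed $u$, it is in W[2] for sentences $\exists\bar x\,\forall y_1\dots\forall y_u\,\psi$.*

**Constraints and polymorphisms.** Fix a finite domain $D$ with $q=|D|\ge2$. A *constraint language* $S$ is a finite set of non-empty relations on $D$. An *$S$-formula* is a conjunction of constraints over $S$, and an *atom* is a formula $x=a$ with $a\in D$.

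A *polymorphism* is an operation on $D$ that preserves each relation of $S$ when applied coordinatewise. It is *idempotent* if $f(a,\dots,a)=a$ for all $a$. Let $\mathbf A$ be the algebra on $D$ whose operations are the idempotent polymorphisms. A relation is *invariant* if all these operations preserve it. A non-empty relation is invariant exactly if it is definable from $S$, equality and atoms by conjunction and existential quantification [5].

We write $\langle G\rangle$ for the least invariant relation containing $G$. This closure is computable and commutes with projections. For a set $G$ of assignments and a tuple $\bar x$ of variables, possibly with repetitions, $G[\bar x]$ is the set of value tuples that members of $G$ take on $\bar x$.

We use the following properties of $S$.

- *Maltsev*: some polymorphism satisfies $m(x,x,y)=m(y,x,x)=y$.
- *Near-unanimity*: some polymorphism of arity $d\ge3$ returns $x$ whenever all but at most one of its arguments equal $x$. For $d=3$ it is a *majority* polymorphism.
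- *Arithmetical*: there are both a Maltsev and a majority polymorphism.
- *Few subpowers*: for some $d\ge2$, a polymorphism $P$ of arity $3+d$ satisfies
$$P(x,x,y;\ z,y,\dots,y)=y,\tag{1}$$
$$P(y,x,x;\ y,\dots,y,z,y,\dots,y)=y,\tag{2}$$
where in (2) the variable $z$ may occupy any one of the positions $2,\dots,d$ after the semicolon. This is equivalent to having only $2^{n^{O(1)}}$ invariant relations of arity $n$ [6, 22].
- *Taylor*: some idempotent polymorphism of arity at least 3 satisfies $w(y,x,\dots,x)=w(x,y,\dots,x)=\dots=w(x,\dots,x,y)$.

Maltsev languages and near-unanimity languages have few subpowers, and languages with few subpowers are Taylor. A language that is both Maltsev and near-unanimity is arithmetical. See [5, 6, 12] for these facts.

**Proposition 2.**

1. *([8, 32]) Satisfiability of $S$-formulas conjoined with atoms is in P if $S$ is Taylor, and NP-complete otherwise.*
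2. *([3]) If $S$ has a $d$-ary near-unanimity polymorphism, then a tuple lies in an invariant relation whenever all its restrictions to fewer than $d$ coordinates lie in the corresponding projections.*
3. *([6, 20, 30, 31]) If $S$ has few subpowers but is not near-unanimity, then there are a set $B\subseteq D$ and a map $\varphi$ from $B$ onto a non-trivial abelian group such that $\{\bar x\in B^4:\varphi(x_1)+\varphi(x_2)=\varphi(x_3)+\varphi(x_4)\}$ is invariant.*
4. *([4, 19]) If $S$ does not have few subpowers, then some algebra $\mathbf B$ in the variety generated by $\mathbf A$ has congruences $\alpha,\beta,\delta$ with $\alpha\cap\beta\subseteq\delta$ and elements $b_1,\dots,b_4$ such that*
$$b_1\,\alpha\,b_2,\quad b_3\,\alpha\,b_4,\quad b_1\,\beta\,b_3,\quad b_2\,\beta\,b_4,\quad b_1\,\delta\,b_2,\quad (b_3,b_4)\notin\delta.$$

In item 3, the variety is not congruence meet-semidistributive, so a subalgebra of $\mathbf A$ has an affine quotient. In item 4, the variety is not congruence modular by Barto's theorem, so Gumm's Shifting Lemma fails in it.

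**Abduction.** We study the following problem.

> **Problem** $\mathrm{ABD}_\le(S)$
>
> **Input:** variables $V$, an $S$-formula $KB$, a set $H$ of atoms, a set $M$ of conditions $y\in U$ with $U\subseteq D$, and a number $s\le|H|$.
>
> **Question:** Is there an *explanation* $E$ with $|E|\le s$, that is, a set $E\subseteq H$ such that $KB\wedge E$ is satisfiable and entails $M$?

The problem $\mathrm{ABD}_=(S)$ requires $|E|=s$. A second argument names the parameter, and $|E|$ stands for $s$. A condition $y\in U$ is a conjunction of at most $q$ *exclusions* $y\ne c$. Our algorithms therefore assume that $M$ consists of exclusions.

**Example 3.** Let $D=\mathbb Z_3$, and let $KB$ consist of $y=x_1+x_2$ and $x_3=x_2+1$. Take $H=\{x_1=1,\ x_2=1,\ x_3=0\}$ and $M=\{y\ne0\}$. The first two hypotheses form an explanation. The last two are inconsistent with $KB$, and no single hypothesis entails $M$.

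### 2.1 Base Independence

Mahmood, Meier and Schmidt [23] observed that the usual algebraic reductions need not preserve the size of explanations. We avoid this difficulty by proving lower bounds for $\mathrm{ABD}_\le$ and upper bounds for $\mathrm{ABD}_=$. Constants are simulated by hypotheses, and taking several copies of the instance absorbs their cost.

**Lemma 4** ($\star$). *Let $S'$ be a finite set of non-empty invariant relations of $S$. There are polynomial-time reductions from $\mathrm{ABD}_\le(S')$ to $\mathrm{ABD}_\le(S)$ and from $\mathrm{ABD}_\le(S)$ to $\mathrm{ABD}_=(S)$. In both, each of $s$, $|M|$ and $|H|$ is bounded by a linear function of its old value.*

Hardness proofs may thus use any finite set of invariant relations, including singletons.

## 3 Complexity results for abductive reasoning

We first prove the lower and upper bounds, and then assemble them for each parameter.

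### Intractable cases

Without a Maltsev polymorphism, one can define a binary relation that behaves like a two-literal clause. In the situation of Proposition 2(3), one can define linear equations. These lead to the first two bounds.

**Lemma 5** ($\star$). *If $S$ is not Maltsev, then $\mathrm{ABD}_\le(S,|E|)$ is W[2]-hard and $\mathrm{ABD}_\le(S,|E|+|M|)$ is W[1]-hard.*

**Lemma 6** ($\star$). *If $S$ has few subpowers but is not near-unanimity, then $\mathrm{ABD}_\le(S)$ is NP-hard and $\mathrm{ABD}_\le(S,|E|)$ is W[1]-hard, even with $|M|$ bounded by a constant.*

Without few subpowers, a hypothesis can act as a switch that connects two wires. The relation we use comes from the special pentagons of [7, 24, 27]. We must also control each switch by a single atom.

**Lemma 7.** *If $S$ does not have few subpowers, then LabelPath reduces in polynomial time to $\mathrm{ABD}_\le(S)$, with $s=O(k)$ and $|M|=O(1)$.*

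*Proof.* Let $F$ be the set of binary idempotent polymorphisms, viewed as an invariant relation of arity $q^2$. It is generated by the projections $\pi_1,\pi_2$. Put
$$g_1=(\pi_1,\pi_1),\quad g_2=(\pi_1,\pi_2),\quad g_3=(\pi_2,\pi_1),\quad g_4=(\pi_2,\pi_2).$$
These elements generate $F\times F$, since $(f,f')=f(f'(g_1,g_2),f'(g_3,g_4))$. Let $\gamma$ be the congruence of $F\times F$ generated by $(g_1,g_2)$.

We claim that $(g_3,g_4)\notin\gamma$. Take $\mathbf B$ and $\bar b$ from Proposition 2(4). If two terms satisfy $t(\bar g)=t'(\bar g)$, then the identities $t(x,x,y,y)=t'(x,x,y,y)$ and $t(x,y,x,y)=t'(x,y,x,y)$ hold in $\mathbf A$, and hence in $\mathbf B$. Therefore $t(\bar b)$ and $t'(\bar b)$ are related by $\alpha$ and by $\beta$, and hence by $\delta$. So $g_i\mapsto b_i/\delta$ extends to a homomorphism $F\times F\to\mathbf B/\delta$. Its kernel contains $\gamma$ but not $(g_3,g_4)$, which proves the claim.

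For $f\in F$, let $\gamma_f=\{(u,v):(f,u)\,\gamma\,(f,v)\}$. This is an equivalence relation on $F$ with invariant classes. The relation $\rho=\{(f,u,v):u\,\gamma_f\,v\}$ is invariant as well. One class of $\gamma_{\pi_1}$ contains both generators of $F$, so $\gamma_{\pi_1}$ is full. By the claim, $\gamma_{\pi_2}$ is not.

Choose an inclusion-minimal invariant $Q\subseteq F$ on which some $\gamma_f$ is not full. Call $f$ *off* if $\gamma_f$ is full on $Q$, and *on* otherwise. If $f$ is on, each class of $\gamma_f$ on $Q$ is a proper invariant subset. By minimality, every $\gamma_{f'}$ is full on that class. Hence all on-elements induce the same equivalence relation $\theta\ne Q^2$ on $Q$.

We now single out two coordinates.

- Choose an off-element $f_0$ and an on-element $f_1$ with a longest common prefix, and let $j$ be the first position where they differ. Every member of $F$ that agrees with $f_1$ on the first $j$ positions is on.
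- Choose $u,w\in Q$ in different $\theta$-classes with a longest common prefix, and let $l$ be the first position where they differ. No member of the class of $u$ agrees with $w$ on the first $l$ positions.

Let a labelled graph with terminals $\sigma,\tau$ be given. For each label $\lambda$, introduce a block $X_\lambda$ of $q^2$ variables. Constrain it to lie in $F$ and to agree with $f_1$ before position $j$. For each vertex $\nu$, introduce a block $Z_\nu$ constrained to lie in $Q$. Require that $Z_\sigma=u$ and that $Z_\tau$ agrees with $w$ before position $l$. For each edge $\nu\nu'$ with label $\lambda$, add $\rho(X_\lambda,Z_\nu,Z_{\nu'})$. The hypotheses are the atoms $X_\lambda[j]=f_1[j]$, the only manifestation is $Z_\tau[l]\ne w[l]$, and $s=k$.

Every set of hypotheses is consistent: set all $X_\lambda$ to $f_1$ and all $Z_\nu$ to $u$. If the chosen labels connect the terminals, then $Z_\tau\,\theta\,u$ in every model, and the manifestation follows. Otherwise, set $X_\lambda=f_1$ for chosen labels and $X_\lambda=f_0$ for the others. Set $Z_\nu=u$ on the vertices reachable from $\sigma$ by chosen labels, and $Z_\nu=w$ elsewhere. This model violates the manifestation. Lemma 4 completes the reduction. ∎

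### Languages with few subpowers

In this part, $S$ has a polymorphism $P$ satisfying (1) and (2). By Proposition 2(1), we can test partial assignments for extendability, and extend them, in polynomial time. We assume that $s\ge1$ and that $KB$ is satisfiable, since the other instances are easy. Let $R$ be the invariant set of models of $KB$.

Call a projection or restriction *small* if it has fewer than $d$ coordinates. For each set of fewer than $d$ atoms that is consistent with $KB$, fix one model satisfying it, called its *local witness*. Let $L(\bar x)$ be the set of local witnesses for sets of atoms on the variables $\bar x$. Then $L(\bar x)[\bar x]$ and $R[\bar x]$ have the same small projections.

Let $Q$ be an invariant relation with a distinguished coordinate $o$. We write its tuples as $(a,u)$, where $a$ is the entry at $o$. A pair $a\sim b$ is a *fork* if $(a,u),(b,u)\in Q$ for some $u$. The relation $\sim$ is invariant, reflexive and symmetric on the projection of $Q$ to $o$. Its transitive closure $\theta_Q$ is therefore a congruence of that projection.

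The next lemma is a form of the parallelogram property of Kearnes and Szendrei [22].

**Lemma 8.** *Suppose that $(b,u)\in Q$ and $b\,\theta_Q\,a$, and that every small restriction of $(a,u)$ lies in the corresponding projection of $Q$. Then $(a,u)\in Q$.*

*Proof.* We use induction on the arity. Arity less than $d$ is trivial. Otherwise, choose distinct coordinates $i_2,\dots,i_d$ other than $o$. Deleting coordinate $i_r$ preserves the assumptions. By induction, some $w_r\in Q$ agrees with $(a,u)$ outside $i_r$.

Take a shortest chain $b_0\sim\dots\sim b_n=a$ with $(b_0,u)\in Q$, and suppose that $n\ge1$. Choose $v$ with $(b_0,v),(b_1,v)\in Q$. The map $f(z)=P(b_0,b_0,z;\,b_0,a,\dots,a)$ preserves $\sim$, and $f(a)=a$ by (1). By (2),
$$P\big((b_0,u),(b_0,v),(b_1,v);\ (b_0,u),w_2,\dots,w_d\big)=(f(b_1),u).$$
So $(f(b_1),u)\in Q$, and $f(b_1)\sim\dots\sim f(b_n)=a$ is a shorter chain. This is a contradiction. ∎

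We also need the compact representations of [9, 21], whose construction is short in our setting.

**Lemma 9.** *A set $G$ with $\langle G\rangle=R$ can be computed in polynomial time.*

*Proof.* Order the variables and put all local witnesses into $G$. For each $i$ and all $a,b\in D$, add two models that agree on the first $i-1$ variables and take the values $a,b$ on the $i$-th, if such models exist. They are found by solving two copies of $KB$ that share their first $i-1$ variables.

Suppose that $\langle G\rangle$ and $R$ have the same projection to the first $i-1$ variables. Their projections to the first $i$ variables have the same forks at coordinate $i$ and the same small projections. By Lemma 8 they are equal, and the claim follows by induction. ∎

To verify entailment, we must exclude a tuple from a relation with polynomially many generators. The point of the next proof is that, once the projection to the hypotheses is generated, it suffices to test $q$ further generators at a time.

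**Lemma 10.** *If $S$ has few subpowers, then $\mathrm{ABD}_=(S,|E|)$ is in W[2].*

*Proof.* For $Q\subseteq D^{s+1}$ and $\bar a\in D^s$, write $Q(\bar a)=\{c:(\bar a,c)\in Q\}$.

**Claim.** *Let $Q\subseteq T=\langle G'\rangle\subseteq D^{s+1}$ be non-empty invariant relations with the same small projections and the same projection to the first $s$ coordinates. For every $\bar a$, there are $g_1,\dots,g_q\in G'$ with $\langle Q\cup\{g_1,\dots,g_q\}\rangle(\bar a)=T(\bar a)$.*

It suffices to show that a single generator enlarges $Q(\bar a)$ whenever $Q(\bar a)\ne T(\bar a)$, because this step can be repeated. Let $c\in T(\bar a)\setminus Q(\bar a)$, and write $(\bar a,c)=t(g_1,\dots,g_n)$ for a term $t$ and $g_r\in G'$. Choose $g'_r\in Q$ agreeing with $g_r$ on the first $s$ coordinates, and $g''_r\in Q$ agreeing with $g_r$ on the last one. Define $c_i$ by
$$t(g_1,\dots,g_i,g'_{i+1},\dots,g'_n)=(\bar a,c_i).$$
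Then $c_0\in Q(\bar a)$ and $c_n=c$. Fix $i$ with $c_{i-1}\in Q(\bar a)$ and $c_i\notin Q(\bar a)$, and let $Q'=\langle Q\cup\{g_i\}\rangle$. The tuples
$$t(g''_1,\dots,g''_{i-1},g'_i,g'_{i+1},\dots,g'_n)\quad\text{and}\quad t(g''_1,\dots,g''_{i-1},g_i,g'_{i+1},\dots,g'_n)$$
lie in $Q'$. They agree on the first $s$ coordinates and end in $c_{i-1}$ and $c_i$, respectively. So $(c_{i-1},c_i)$ is a fork of $Q'$. Since $(\bar a,c_i)\in T$, its small restrictions lie in the projections of $Q'$. Lemma 8 gives $(\bar a,c_i)\in Q'$, proving the claim.

Compute $G$ as in Lemma 9. Call the members of $H$ and $M$ *items*; each item has a variable and a value. Build a structure on the disjoint union of $H$, $M$ and $G$, with the following relations:

- unary relations for the three sorts and for the values of items;
- for each $b\in D$, the pairs $(g,e)$ such that the model $g$ gives the variable of item $e$ the value $b$;
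- for each $j<d$, $\bar a\in D^j$ and $b\in D$, the tuples of items $(e_1,\dots,e_j,e)$ such that the local witness for assigning $\bar a$ to the variables of $e_1,\dots,e_j$ exists and gives the variable of $e$ the value $b$.

This takes polynomial time. Consider the sentence
$$\exists h_1\dots h_s\ \exists r_1\dots r_{q^s}\ \forall m\ \forall g_1\dots g_q\ \psi,$$
where $\psi$ states the following. We write $\bar x$ and $\bar a$ for the variables and values of the $h_i$, and $B=\{r_1,\dots,r_{q^s}\}$.

1. The $h_i$ are distinct hypotheses, and $B\subseteq G$.
2. If $g_1\in G$, then its value tuple on $\bar x$ lies in $B[\bar x]$.
3. $\bar a\in\langle B[\bar x]\rangle$.
4. If $m$ is a manifestation $y\ne c$ and all $g_i$ lie in $G$, then
$$(\bar a,c)\notin\big\langle\big(B\cup L(\bar x,y)\cup\{g_1,\dots,g_q\}\big)[\bar x,y]\big\rangle.$$

Each condition is a Boolean function, computable from $s$, of atomic formulas in the quantified variables. So $\psi$ can be taken quantifier-free, with length bounded in terms of $s$.

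For any distinct hypotheses, some $B$ satisfies conditions 1 and 2, because $|G[\bar x]|\le q^s$. For every such $B$ we have $\langle B[\bar x]\rangle=R[\bar x]$, so condition 3 expresses consistency. Apply the claim with $G'=G[\bar x,y]$ and $Q=\langle(B\cup L(\bar x,y))[\bar x,y]\rangle$. It shows that condition 4 holds for all $g_1,\dots,g_q$ exactly if $(\bar a,c)\notin R[\bar x,y]$. Hence the sentence is true exactly for the positive instances. It has $q+1$ universal quantifiers, so Proposition 1 applies. ∎

For W[1] we must remove the universal quantifiers. Put
$$p(x,y,z)=P(x,y,z;\,x,z,\dots,z).$$
By (1), $p(x,x,y)=y$ holds throughout $\mathbf A$. The other Maltsev identity, $p(x,y,y)=x$, may fail. We show that it does hold in a small quotient that detects missing tuples. This is an elementary counterpart of the structure theorem for critical relations in [22].

**Lemma 11.** *Let $Q\subsetneq T\subseteq D^k$ be non-empty invariant relations with the same small projections. Then there are a coordinate $o$, a value $a$, and a homomorphism $h$ from $T_a=\{t\in T:t_o=a\}$ onto an algebra $\mathbf B$ such that*

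1. *$|B|\le q$ and $\mathbf B$ satisfies $p(x,y,y)=x$;*
2. *some element of $B$ has no preimage in $Q$.*

*Proof.* Choose a minimal set of coordinates on which the projections of $Q$ and $T$ differ. It has at least $d$ elements. It suffices to prove the lemma for these projections, so assume that all proper projections of $Q$ and $T$ agree. Fix a coordinate $o$, and write $[a]$ for the $\theta_Q$-class of $a$.

For $t=(a,u)\in T$, there is a $b$ with $(b,u)\in Q$. The class $h(t)=[b]$ does not depend on the choice of $b$, and $h$ is a homomorphism. By Lemma 8,
$$t\in Q\iff h(t)=[t_o].\tag{3}$$
The relation $\mu=\{([t_o],h(t)):t\in T\}$ is reflexive and preserved by all operations. We claim that
$$(\alpha,\beta)\in\mu\ \Longrightarrow\ p(\beta,\alpha,\alpha)=\beta.\tag{4}$$
Take $t=(a,u)\in T$ and $w_1=(b,u)\in Q$ with $[a]=\alpha$ and $[b]=\beta$. Choose distinct coordinates $i_2,\dots,i_d$ other than $o$, and tuples $w_r\in Q$ that agree with $t$ outside $i_r$. By (2),
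$$P(w_1,w_2,w_2;\ w_1,w_2,\dots,w_d)=(p(b,a,a),u).$$
This tuple lies in $Q$, so $p(b,a,a)\sim b$, which gives (4).

Let $(\alpha,\beta),(\alpha,\beta')\in\mu$. Using (4) and $p(x,x,y)=y$, we obtain
$$(\beta',\alpha)=p\big((\beta',\beta'),(\alpha,\beta'),(\alpha,\alpha)\big)\in\mu,$$
$$(\beta',\beta)=p\big((\alpha,\beta),(\alpha,\alpha),(\beta',\alpha)\big)\in\mu.$$
So $p(\beta,\beta',\beta')=\beta$ by (4). Thus $B=h(T_a)$ satisfies item 1 whenever $T_a$ is non-empty. Finally, take $t\in T\setminus Q$ and $a=t_o$. By (3), no tuple of $T_a\cap Q$ has image $h(t)$. ∎

To *sample* from a non-empty invariant set $R'$ of assignments, we process the variables in a fixed order. Each receives a random value among those that keep the partial assignment extendable in $R'$. Using fair coins, we give each available value probability at least $1/(2q)$. The resulting distribution can be far from uniform, but it suffices for the quotients above.

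**Lemma 12.** *Let $h$ be a homomorphism from $R'$ onto a finite algebra $\mathbf B$ that satisfies $p(x,y,y)=x$. For every $b\in B$, a sample $r$ has $h(r)=b$ with probability at least $(2q)^{1-|B|}$.*

*Proof.* We use induction on the number of unprocessed variables. If there are none, then $|B|=1$. Otherwise let $x$ be the next variable. For each available value $v$, let $R_v$ be the invariant set of members of $R'$ with $x=v$, and put $B_v=h(R_v)$.

Any two of these images are equal or disjoint. Indeed, let $b_1\in B_v$ and $b_2\in B_v\cap B_{v'}$. Choose $r_1,r_2\in R_v$ and $r_3\in R_{v'}$ with images $b_1,b_2,b_2$. Then $p(r_1,r_2,r_3)$ lies in $R_{v'}$ and has image $b_1$.

If all $B_v$ equal $B$, the induction hypothesis applies whichever value is drawn. Otherwise all $B_v$ are proper subsets of $B$. With probability at least $1/(2q)$ we draw a value $v$ with $b\in B_v$, and the induction hypothesis for the smaller algebra gives the bound. ∎

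**Lemma 13.** *If $S$ has few subpowers, then $\mathrm{ABD}_=(S,|E|+|M|)$ has a randomised fpt-reduction to a problem in W[1].*

*Proof.* Put $k=s+|M|$, $n=\max(2,|V|)$, $\ell=\lceil\log_2 n\rceil$ and $t=(2q)^q(k+q^k+2)$. For each atom $x=a$ consistent with $KB$, draw $t\ell$ independent samples from the models of $KB\wedge(x=a)$. For a tuple $\bar x$, let $N(\bar x)$ be the set of samples drawn for atoms on its variables. We claim that, with probability at least $3/4$,
$$R[\bar x]=\big\langle\big(L(\bar x)\cup N(\bar x)\big)[\bar x]\big\rangle\qquad\text{for all }\bar x\in V^k.\tag{5}$$

If (5) fails for $\bar x$, its right-hand side is an invariant $Q\subsetneq R[\bar x]$ with the same small projections. Fix any such $\bar x$ and $Q$, and take $o$, $a$ and $h$ from Lemma 11. Apply Lemma 12 to the projection to $\bar x$ followed by $h$. It shows that each sample for the atom $x_o=a$ has its value tuple outside $Q$ with probability at least $(2q)^{-q}$. There are at most $n^k2^{q^k}$ pairs $(\bar x,Q)$. The failure probability is therefore at most
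$$n^k\,2^{q^k}\,e^{-\ell(k+q^k+2)}\le\tfrac14.$$

It remains to read the samples with an existential sentence. Split each list of samples into $t$ blocks of length $\ell$. For items $e,e'$, values $a,b$ and a block number $j$, define a word in $\{0,1\}^\ell$ as follows. It refers to block $j$ of the list for assigning $a$ to the variable of $e$, and marks those samples that give the variable of $e'$ the value $b$. If the list does not exist, the word is zero.

Extend the structure of Lemma 10 by all $2^\ell\le2n$ words. Add the graphs of the maps from $(e,e')$ to these words, one for each $(a,b,j)$. Add also the graph of bitwise conjunction and a unary relation for the zero word. A given value tuple occurs on $\bar x$ in a given block exactly if the conjunction of $k$ corresponding words is non-zero.

The sentence existentially quantifies $s$ distinct hypotheses and all $|M|$ manifestations. Let $\bar x$ list their variables. It also quantifies all the words and intermediate conjunctions just described. These are uniquely determined by the items, and their number is bounded in terms of $k$. Atomic formulas now determine $(L(\bar x)\cup N(\bar x))[\bar x]$, and so, if (5) holds, they determine $R[\bar x]$. This relation decides both consistency and entailment. Proposition 1 completes the proof. ∎

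### Maltsev languages and fixed-parameter tractable cases

For Maltsev languages, only boundedly many manifestations matter. An *event* is a set $[y\in U]=\{r\in R:r(y)\in U\}$. There are at most $2^q|V|$ events, and equality of events can be tested in polynomial time from the binary projections of $R$. An event is *determined by* $\bar x$ if membership in it depends only on the values on $\bar x$.

Let $E$ be a consistent set of atoms on the variables $\bar x$, and let $R_E$ be the set of models of $KB\wedge E$. If $S$ has a Maltsev polymorphism $m$, then for every variable $y$:
$$\text{the event }[y\in U]\text{ with }U=\{r(y):r\in R_E\}\text{ is determined by }\bar x.\tag{6}$$
Indeed, suppose that $r,r'\in R$ agree on $\bar x$, and that $r(y)=r''(y)$ for some $r''\in R_E$. Then $m(r'',r,r')$ lies in $R_E$ and has the value $r'(y)$ at $y$.

**Lemma 14.** *If $S$ is Maltsev, one can compute in fpt-time a set $M'\subseteq M$, of size bounded by a computable function of $s$, such that $M$ and $M'$ have the same explanations of size at most $s$.*

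*Proof.* For a manifestation $y\ne c$, let $\mathcal F_{y,c}$ be the set of events $[y\in U]$ with $c\notin U$. It has at most $2^{q-1}$ elements. For a consistent $E$ with $|E|\le s$, let $\mathcal T_E$ be the set of events that contain $R_E$ and are determined by the variables of $E$. It has at most $K=2^{q^s}$ elements. By (6), $KB\wedge E$ entails $y\ne c$ exactly if $\mathcal T_E$ meets $\mathcal F_{y,c}$.

We now apply the sunflower kernelisation for Hitting Set [18, Chapter 9]. Keep one manifestation for each distinct set $\mathcal F_{y,c}$. While more than $w!\,(K+1)^w$ of these sets have the same size $w$, find $K+2$ of them whose pairwise intersections all equal one core, and delete one. A set of at most $K$ events that meets the other $K+1$ must meet the core. It therefore meets the deleted set as well. ∎

**Lemma 15.** *If $S$ is arithmetical, then $\mathrm{ABD}_=(S,|E|)$ is in FPT.*

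*Proof.* Apply Lemma 14. Delete the hypotheses that are inconsistent with $KB$ and the manifestations that $KB$ entails. By Proposition 2(2) with $d=3$, a set of hypotheses is consistent exactly if it is pairwise consistent. For the same reason, a consistent set entails an exclusion exactly if one of its members does, together with $KB$.

Say that the hypothesis $x=a$ *affirms* the events $[x\in U]$ with $a\in U$, and *denies* those with $a\notin U$. Two hypotheses $x=a$ and $x'=a'$ are inconsistent exactly if one affirms an event that the other denies. Sufficiency is clear. For necessity, let $U'$ be the set of values of $x'$ in models with $x=a$. Then $x'=a'$ denies $[x'\in U']$. By (6), this event equals $[x\in U]$ for some $U\ni a$, so $x=a$ affirms it.

For a 0/1-colouring $\chi$ of the events, let $H_\chi$ consist of the hypotheses whose affirmed events all have colour 1 and whose denied events all have colour 0. Every $H_\chi$ is consistent. Conversely, a consistent set $E$ of size $s$ is contained in $H_\chi$ as soon as $\chi$ takes prescribed values on at most $s2^q$ events.

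Construct in fpt-time a family of colourings that realises every pattern on every set of at most $s2^q$ events [25]. Accept if, for some member $\chi$, we have $|H_\chi|\ge s$ and at most $s$ hypotheses of $H_\chi$ cover all remaining manifestations. The covering test takes fpt-time, because hypotheses fall into at most $2^{|M'|}$ types according to the manifestations they entail. ∎

### 3.1 Parameter 'size of the explanation' $|E|$

We can now state the main result.

**Theorem 16.** *Let $S$ be a finite constraint language over a finite domain. The problems $\mathrm{ABD}_\le(S,|E|)$ and $\mathrm{ABD}_=(S,|E|)$ are*

1. *para-NP-hard if $S$ is not Taylor;*
2. *W[SAT]-hard and in W[P] if $S$ is Taylor but does not have few subpowers;*
3. *W[2]-complete if $S$ has few subpowers but is not Maltsev;*
4. *W[1]-hard, in W[2], and in W[1] under randomised fpt-reductions if $S$ is Maltsev but not arithmetical;*
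5. *in FPT if $S$ is arithmetical.*

*Proof.* Lemma 4 transfers lower bounds to $\mathrm{ABD}_=$ and upper bounds to $\mathrm{ABD}_\le$.

1. Satisfiability over $S$ with singleton relations is abduction with $H=M=\emptyset$ and $s=0$. Apply Proposition 2(1) and Lemma 4.
2. Hardness is Lemma 7. For membership, guess the hypotheses with $O(s\log|H|)$ bits and verify them using Proposition 2(1).
3. Combine Lemmas 5 and 10.
4. The language is not near-unanimity, so Lemma 6 gives hardness. Membership in W[2] is Lemma 10. For W[1], apply Lemma 14 and then Lemma 13.
5. This is Lemma 15. ∎

The following consequences involve no randomisation.

**Corollary 17.** *For every finite language $S$, both problems are in W[2] or both are W[SAT]-hard. Hence neither is W[$t$]-complete for any $t\ge3$, unless W[$t$] equals W[2] or W[SAT]. If FPT $\ne$ W[1], they are in FPT exactly if $S$ is arithmetical.*

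Item 2 of the theorem includes W[P]-complete cases, such as Horn clauses [17]. Nevertheless, the lower bound of Lemma 7 is the best one that holds for the whole class.

**Proposition 18** ($\star$). *There is a Taylor language $S_0$ on four elements, without few subpowers, such that $\mathrm{ABD}_\le(S_0,|E|)$ is fpt-equivalent to LabelPath.*

### 3.2 Parameter $|E|+|M|$

Bounding the number of manifestations merges the W[1] and W[2] cases, but leaves the gap below W[SAT] in place.

**Theorem 19.** *The problems $\mathrm{ABD}_\le(S,|E|+|M|)$ and $\mathrm{ABD}_=(S,|E|+|M|)$ are*

1. *para-NP-hard if $S$ is not Taylor;*
2. *W[SAT]-hard and in W[P] if $S$ is Taylor but does not have few subpowers;*
3. *W[1]-hard, and in W[1] under randomised fpt-reductions, if $S$ has few subpowers but is not arithmetical, with deterministic membership if $S$ is near-unanimity;*
4. *in FPT if $S$ is arithmetical.*

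*Proof.* Items 1, 2 and 4 follow as in Theorem 16, since the reductions for items 1 and 2 have constant $|M|$. In item 3, the language fails to be Maltsev or fails to be near-unanimity, so Lemma 5 or Lemma 6 gives hardness. Randomised membership is Lemma 13.

Suppose that $S$ has a $d$-ary near-unanimity polymorphism. By Proposition 2(2), the projections of $R$ to fewer than $d$ variables determine all its projections. Store them as relations on items. Then an existential sentence quantifying the hypotheses and manifestations decides the instance. ∎

### 3.3 Parameters 'number of manifestations' $|M|$ and 'number of hypotheses' $|H|$

The same lemmas settle two further parameters.

**Theorem 20.** *The problem $\mathrm{ABD}_\le(S,|M|)$ is*

1. *para-NP-hard if $S$ is not near-unanimity;*
2. *W[1]-complete if $S$ is near-unanimity but not arithmetical;*
3. *in FPT if $S$ is arithmetical.*

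*For the parameter $|H|$, both problems are in FPT if $S$ is Taylor, and para-NP-hard otherwise.*

*Proof.* Item 1 follows from Lemmas 6 and 7. Suppose that $S$ has a $d$-ary near-unanimity polymorphism. By Proposition 2(2), every exclusion entailed by an explanation is entailed by at most $d-2$ of its hypotheses. We may therefore assume $s\le(d-2)|M|$, and items 2 and 3 follow from Theorem 19. For $|H|$, try all subsets of $H$ in the Taylor case, and otherwise use the reduction from Theorem 16(1). ∎

## 4 Conclusion

We classified size-bounded abduction, with atoms as hypotheses and unary conditions as manifestations, for all finite languages over finite domains. For the parameter $|E|$, arithmetical languages, Maltsev languages and languages with few subpowers mark the successive boundaries FPT, W[1] (up to randomisation) and W[2]. Every other language is W[SAT]-hard.

Our upper bounds also apply to the positive Boolean problems of [23], including the affine languages left unclassified there. The lower bounds use arbitrary atoms and unary conditions, and need not survive restrictions on these. For example, positive abduction is W[2]-complete for dual Horn languages [23] that lack few subpowers. We do not know whether the gap of Corollary 17 persists for every restriction on the hypotheses and manifestations.

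Two further questions remain. The first is whether the reduction to W[1] can be derandomised. Already for linear equations over $\mathbb Z_2$, the problem includes maximum-likelihood decoding, which Downey et al. [14] showed to be W[1]-hard and in W[2]. Randomisation plays a similar role in the reduction from $k$-SUM to Clique [1]. The second question is which of the languages in Theorem 16(2) are W[P]-complete.

## References

1. A. Abboud, K. Lewi, R. Williams. Losing weight by gaining edges. ESA 2014.
2. K. Abrahamson, R. Downey, M. Fellows. Fixed-parameter tractability and completeness IV. *Ann. Pure Appl. Logic* 73, 1995.
3. K. Baker, A. Pixley. Polynomial interpolation and the Chinese remainder theorem for algebraic systems. *Math. Z.* 143, 1975.
4. L. Barto. Finitely related algebras in congruence modular varieties have few subpowers. *J. Eur. Math. Soc.* 20, 2018.
5. L. Barto, A. Krokhin, R. Willard. Polymorphisms, and how to use them. *Dagstuhl Follow-Ups* 7, 2017.
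6. J. Berman, P. Idziak, P. Marković, R. McKenzie, M. Valeriote, R. Willard. Varieties with few subalgebras of powers. *Trans. AMS* 362, 2010.
7. S. Bova, H. Chen, M. Valeriote. Generic expression hardness results for primitive positive formula comparison. *Inf. Comput.* 222, 2013.
8. A. Bulatov. A dichotomy theorem for nonuniform CSPs. FOCS 2017.
9. A. Bulatov, V. Dalmau. A simple algorithm for Mal'tsev constraints. *SIAM J. Comput.* 36, 2006.
10. A. Bulatov, D. Marx. Constraint satisfaction parameterized by solution size. *SIAM J. Comput.* 43, 2014.
11. H. Chen, M. Valeriote. Learnability of solutions to conjunctive queries. *J. Mach. Learn. Res.* 20, 2019.
12. H. Chen, M. Valeriote, Y. Yoshida. Testing assignments to constraint satisfaction problems. FOCS 2016; arXiv:1608.03017.
13. N. Creignou, B. Zanuttini. A complete classification of the complexity of propositional abduction. *SIAM J. Comput.* 36, 2006.
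14. R. Downey, M. Fellows, A. Vardy, G. Whittle. The parametrized complexity of some fundamental problems in coding theory. *SIAM J. Comput.* 29, 1999.
15. T. Eiter, G. Gottlob. The complexity of logic-based abduction. *J. ACM* 42, 1995.
16. M. Fellows, J. Guo, I. Kanj. The parameterized complexity of some minimum label problems. *J. Comput. Syst. Sci.* 76, 2010.
17. M. Fellows, A. Pfandler, F. Rosamond, S. Rümmele. The parameterized complexity of abduction. AAAI 2012.
18. J. Flum, M. Grohe. *Parameterized Complexity Theory.* Springer, 2006.
19. H. P. Gumm. Geometrical methods in congruence modular algebras. *Mem. AMS* 45, 1983.
20. D. Hobby, R. McKenzie. *The Structure of Finite Algebras.* AMS, 1988.
21. P. Idziak, P. Marković, R. McKenzie, M. Valeriote, R. Willard. Tractability and learnability arising from algebras with few subpowers. *SIAM J. Comput.* 39, 2010.
22. K. Kearnes, Á. Szendrei. Clones of algebras with parallelogram terms. *Int. J. Algebra Comput.* 22, 2012.
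23. Y. Mahmood, A. Meier, J. Schmidt. Parameterised complexity of abduction in Schaefer's framework. arXiv:1906.00703, 2019 (the version referred to here); journal version in *J. Log. Comput.* 31, 2021.
24. C. McGarry. *k-fold systems of projections and congruence modularity.* Master's thesis, McMaster University, 2009.
25. M. Naor, L. Schulman, A. Srinivasan. Splitters and near-optimal derandomization. FOCS 1995.
26. G. Nordh, B. Zanuttini. What makes propositional abduction tractable. *Artif. Intell.* 172, 2008.
27. J. Opršal. Taylor's modularity conjecture and related problems for idempotent varieties. *Order* 35, 2018.
28. O. Reingold. Undirected connectivity in log-space. *J. ACM* 55, 2008.
29. J. Schmidt, M. Maizia, V. Lagerkvist, J. K. Fichte. Representative sets in propositional abduction. arXiv:2607.21183, 2026.
30. Á. Szendrei. A survey on strictly simple algebras and minimal varieties. In *Universal Algebra and Quasigroup Theory*, Heldermann, 1992.
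31. M. Valeriote. A subalgebra intersection property for congruence distributive varieties. *Canad. J. Math.* 61, 2009.
32. D. Zhuk. A proof of the CSP dichotomy conjecture. *J. ACM* 67, 2020.

## A Omitted proof details

### A.1 Base Independence

*Proof of Lemma 4.* Replace each $S'$-constraint by its definition over $S$, equality and atoms, using fresh variables for the quantified ones. This does not change the explanations.

To remove the atoms from $KB$, take $q+1$ disjoint copies $(KB^i,H^i,M^i)$ of the instance, and one new variable $z_a$ for each $a\in D$. In every copy, replace each constraint $x=a$ by $x=z_a$. Add $z_a=a$ both as a hypothesis and as a manifestation, and use the bound $(q+1)s+q$.

An old explanation, repeated in all copies and extended by the new hypotheses, is an explanation within this bound. Conversely, let $E'$ be an explanation within the bound, and put $E^i=E'\cap H^i$. Every model of the new knowledge base and $E'$ satisfies all atoms $z_a=a$. Their conjunction is therefore equivalent to these atoms together with the variable-disjoint formulas $KB^i\wedge E^i$. So each $E^i$ is an explanation for its copy, and one of them has size at most $s$.

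Finally, remove equality constraints by identifying variables throughout the instance. Every explanation maps to one that is no larger, and every explanation of the resulting instance lifts to one of the same size. If the bound now exceeds $|H|$, lower it to $|H|$.

For the reduction to $\mathrm{ABD}_=$, add $s$ fresh unconstrained variables, with one hypothesis on each. These can pad any explanation to size $s$, and they do not affect entailment. ∎

### A.2 Intractable cases

In both reductions from Multicoloured Clique, $W_1,\dots,W_k$ are the vertex classes and $W_{ij}$ is the set of edges between $W_i$ and $W_j$. We put $s=k+\binom k2$, which is the total number of vertex and edge classes.

*Proof of Lemma 5.* We first find an invariant binary relation $\rho$ and elements $a,b,c,e$ with
$$(a,c),(a,e),(b,c)\in\rho,\qquad(b,e)\notin\rho.\tag{7}$$
Its existence is known (see [12]), and we include the argument.

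Consider the pairs of binary operations $(f(x,x,y),f(y,x,x))$, where $f$ ranges over the ternary idempotent polymorphisms. They form an invariant relation between tuples of length $q^2$. It contains $(\pi_1,\pi_1)$, $(\pi_1,\pi_2)$ and $(\pi_2,\pi_1)$. It does not contain $(\pi_2,\pi_2)$, since $S$ is not Maltsev. So (7) holds with tuples in place of elements.

To shorten the second component, consider the tuples $z$ with $\rho(a,z)\wedge\rho(b,z)$. They include $c$ but not $e$. Among them choose $c'$ with a longest common prefix with $e$, and let $j$ be the first position where $c'$ and $e$ differ. Then
$$\rho'(x,y)\ \equiv\ \exists z\ \Big(\rho(x,z)\wedge\rho(a,z)\wedge\bigwedge_{i<j}z_i=e_i\ \wedge\ z_j=y\Big)$$
satisfies (7) with $a,b,c'_j,e_j$. Since (7) is symmetric in the two components, the first can be shortened in the same way.

*W[2]-hardness.* Given a Hitting Set instance, take a variable $x_v$ for each element and a variable $y_T$ for each set. Add $\rho(x_v,y_T)$ whenever $v\in T$. The hypotheses are the atoms $x_v=b$, and the manifestations are the exclusions $y_T\ne e$.

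Any set of hypotheses has the model in which the chosen $x_v$ are $b$, the other $x_v$ are $a$, and all $y_T$ are $c$. If $T$ is hit, then $y_T\ne e$ is entailed. Otherwise $y_T$ can be changed to $e$ in this model. So the explanations are exactly the hitting sets.

*W[1]-hardness.* Given a Multicoloured Clique instance, take variables $x_v$ for vertices, $y_f$ for edges, $y_i$ for vertex classes and $x_{ij}$ for edge classes. The constraints are

- $\rho(x_v,y_i)$ for $v\in W_i$;
- $\rho(x_{ij},y_f)$ for $f\in W_{ij}$;
- $\rho(x_v,y_f)$ for $f\in W_{ij}$ and $v\in(W_i\cup W_j)\setminus f$.

The hypotheses are all $x_v=b$ and all $y_f=e$. The $s$ manifestations are all $y_i\ne e$ and all $x_{ij}\ne b$.

A set of hypotheses is consistent exactly if it does not select both variables of a constraint of the third kind. In that case, giving the unselected $x$-variables the value $a$ and the unselected $y$-variables the value $c$ yields a model. As before, the manifestation of a class is entailed exactly if a member of that class is selected. Hence the explanations of size at most $s$ are exactly the multicoloured cliques, together with their edges. ∎

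*Proof of Lemma 6.* Take $B$ and $\varphi$ from Proposition 2(3), and fix $b_0\in B$ with $\varphi(b_0)=0$. The relation $\varphi(x)+\varphi(y)=\varphi(z)$ on $B$ is invariant. With auxiliary variables, it expresses linear equations with coefficients $\pm1$ between $\varphi$-images. We write these equations directly in the group. Any solution lifts to $B$ in such a way that $0$ lifts to $b_0$.

Given a Multicoloured Clique instance, take unknowns $u_i$ and $u_{ij}$ for the classes, and unknowns $u_{v,j}$ for $v\in W_i$ and $j\ne i$. The knowledge base consists of
$$x_v=u_i+\sum_{j\ne i}u_{v,j}\qquad(v\in W_i),$$
$$x_f=u_{ij}-u_{v,j}-u_{w,i}\qquad(f=\{v,w\}\in W_{ij},\ v\in W_i,\ w\in W_j),$$
$$y=\sum_i u_i+\sum_{i<j}u_{ij}.$$
The hypotheses are all $x_v=b_0$ and all $x_f=b_0$. The only manifestation is $y\in\varphi^{-1}(0)$. The zero solution shows that every set of hypotheses is consistent.

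For a multicoloured clique, the variables of its vertices and edges sum to $y$. So the corresponding $s$ hypotheses form an explanation.

Conversely, let $E$ be an explanation of size at most $s$, and let $g\ne0$ be a group element. If $E$ selects nothing from some class, set the unknown of that class to $g$ and all other unknowns to $0$. This gives a model with $y=g$, which is impossible. Hence $E$ selects exactly one member of each class.

Suppose that the edge selected from $W_{ij}$ misses the vertex $v$ selected from $W_i$. Set $u_i=g$, $u_{v,j}=-g$ and all other unknowns to $0$. Again all selected variables vanish while $y=g$. So $E$ describes a clique. The reduction takes polynomial time, and Lemma 4 gives both claims. ∎

### A.3 Parameter 'size of the explanation' $|E|$

*Proof of Proposition 18.* Let $D=\{0,1,2,3\}$ and $S_0=\{\rho\}$, where
$$\rho=\{(x,y,z):x\in\{2,3\},\ y,z\in\{0,1\},\ x=2\text{ or }y=z\}.$$
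Consider the ternary operation that is the majority on $\{0,1\}$, the minimum on $\{2,3\}$, and $0$ on mixed arguments. It is a symmetric idempotent polymorphism, so $S_0$ is Taylor.

For each $d\ge2$, the chain $\rho(x_1,y_0,y_1)\wedge\dots\wedge\rho(x_d,y_{d-1},y_d)$ with $y_0=0$ and $y_d=1$ defines $\{2,3\}^d\setminus\{(3,\dots,3)\}$ on the $x_i$. This relation violates Lemma 8, so $S_0$ does not have few subpowers. Lemma 7 gives the reduction from LabelPath.

For the converse, note that an $S_0$-formula conjoined with atoms can be tested for satisfiability in logarithmic space. First check that the atoms agree with each other and that each variable can lie in the two-element sets required by its occurrences. Then check that no variable fixed to $0$ is connected to a variable fixed to $1$ by constraints whose first variable is fixed to $3$ [28].

Consequently, a logspace machine decides whether a list $h_1,\dots,h_s$ of hypotheses forms an explanation. We may assume that $s\ge1$, that the machine has a unique accepting configuration, and that every non-halting configuration inspects one position of the list.

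Fix the instance and form the graph of the polynomially many configurations. If a configuration inspects position $i$, then for each $h\in H$ join it to its successor on reading $h$, by an edge labelled $(i,h)$. In front of the initial configuration, place $s$ bundles of parallel edges in series. The $i$-th bundle carries the labels $(i,h)$ for $h\in H$. The terminals are the start of the first bundle and the accepting configuration.

A path with at most $s$ labels uses exactly one label $(i,h_i)$ for each $i$. Under these labels, each configuration has at most one successor and the accepting one has none. So the initial and accepting configurations are connected in the undirected graph exactly if the machine accepts $h_1,\dots,h_s$. ∎
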